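\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Limits of Approximate Equilibrium under the Gini Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gini mechanism of Guo, Wang and Sakurai sells a coin at the highest price that the reported budgets support under a cap $g$ on the Gini index. Its price discovery process is meant to stop at a pure equilibrium, and the equilibria computed on real data have errors below $0.15\%$ of each agent's budget. We show that no market size guarantees such accuracy. Consider the profiles in which the sale takes place and nobody reports more than her budget. For every $g$ and every large enough minimum number of winners $k$, there is a market in which each such profile lets some agent gain more than $5\%$ of her budget. In a second market, each such profile whose errors are at most the budgets leaves some agent with less than a $60/\sqrt{gk}$ fraction of her best-response utility. For the standard Gini index over all $n$ agents and any fixed rational $g$, we prove a matching existence theorem, so the best possible factor among these profiles is $\Theta(\sqrt n)$. For the standard index, exact equilibria with a sale can fail to exist even when reports above the budget are allowed.
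\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design; Initial Coin Offering; Gini Index; Approximate Equilibrium

\section{Introduction}

An Initial Coin Offering (ICO) often leaves most of the tokens with a few large investors. Guo, Wang and Sakurai~\cite{GWS} proposed the \emph{Gini mechanism} to prevent this. The agents report budgets, and the mechanism collects as much money as it can while keeping the Gini index of the allocation at most $g$. Valuations are never reported. They reach the price only because the agents revise their budgets until nobody wants to move. The design therefore depends on the existence of a pure equilibrium, or of a good approximation to one.

The authors obtain approximate equilibria by replacing the allocation curves with concave curves and applying Rosen's theorem~\cite{Rosen}. The resulting error depends on the data. On five real ICOs it never exceeds $0.145\%$ of an agent's budget. In one of them an agent keeps oscillating, which they attribute to numerical error. This leaves open whether an exact equilibrium always exists, or at least whether the error must vanish in large markets.

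Without the cap, the mechanism is proportional allocation~\cite{Kelly}. Utilities are then concave, and the equilibria are well understood, with or without budgets~\cite{CV,JT}. With the cap, the closest work we know concerns capacity allocation. Cachon and Lariviere~\cite{CL} showed that proportional and linear rationing may have no equilibrium. The Gini mechanism instead cuts large orders to a common level, which is known as uniform rationing. Under this rule competing retailers may inflate their orders~\cite{CT,Liu}, but Liu~\cite{Liu} showed that an equilibrium still exists in his two-retailer model. Approximate pure equilibria have recently been ruled out, up to constant errors, in auctions with pacing strategies~\cite{FKL} and in data markets~\cite{CGSS}. None of these results covers the Gini mechanism, where the capacity itself depends on the reports.

We give worst-case bounds for this mechanism. Throughout, an equilibrium must sell the coin. Except in the last item, reports are at most the true budgets. Let $k$ be the minimum number of winners.

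\begin{itemize}
\item \emph{The error can be a constant fraction of the budget.} If $(1-g)k\ge100$ and $gk\ge3$, there is a market in which some agent can always gain more than $1/20$ of her budget (Theorem~\ref{thm:budget}). This is optimal up to a factor of $20$.

\item \emph{Relative to utility, the error grows with the market.} For large $k$, there is a market in which every profile with errors at most the budgets leaves some agent more than a factor $\sqrt{gk}/60$ below her best response (Theorem~\ref{thm:lower}).

\item \emph{The square root is the right order.} Suppose the index is taken over all $n$ agents and $g$ is a fixed rational number. Every market with positive valuations in which a sale is possible has a profile with errors at most the budgets and factor $O(\sqrt n)$ (Theorem~\ref{thm:upper}).

\item \emph{Reports above the budget do not restore exact equilibrium.} This holds for every $g$ and all large $n$, with the index taken over all agents (Theorem~\ref{thm:over}).
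\end{itemize}

Our markets are worst-case constructions in which some valuations are very large. They do not contradict the measurements in~\cite{GWS}. They show that any general guarantee of that accuracy needs assumptions on the agents' types.

\section{Model Description}

One divisible coin is sold to $n$ agents. Agent $i$ has valuation $v_i>0$ and budget $B_i\ge0$, and she reports $b_i\in[0,B_i]$. The model of~\cite{GWS} also permits $b_i>B_i$, which we treat in Section~\ref{sec:over}.

The parameters of the mechanism are a cap $g\in(0,1)$ and a set $K\subseteq\{1,\ldots,n\}$ of allowed winner numbers. The standard Gini index corresponds to $K=\{n\}$. If $k$ winners spend $c_{(1)}\ge\cdots\ge c_{(k)}$, their Gini index is $1-\sum_j(2j-1)c_{(j)}/(k\sum_jc_j)$. So a spending vector with $0\le c_i\le b_i$ is \emph{feasible} when
\begin{equation}\label{eq:feasible}
\sum_{j=1}^k(2j-1-L)\,c_{(j)}\ge0,\qquad\text{where } L=(1-g)k.
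\end{equation}

For each $k\in K$, the mechanism finds the largest feasible total spending. It is attained by letting the $k$ highest reports win, with ties broken in a fixed order. For these winners the maximizer is unique, and it is a \emph{truncation} $c_i=\min\{b_i,C\}$ at some level $C$~\cite[Section 3]{GWS}. The mechanism selects the $k$ with the largest total, preferring larger $k$ in a tie. This total is the price $p(b)$. Agent $i$ receives the share $a_i=c_i/p$ and has utility $u_i=a_i(v_i-p)$. A winner is \emph{capped} if $c_i<b_i$.

If $p=0$, the sale fails, and all shares and utilities are zero. When $(1-g)\min K>1$, no agent can start a sale alone, so the all-zero profile is trivially stable. We exclude failed sales from our definition.

\begin{definition}
Let $U_i(b)=\sup_{0\le y\le B_i}u_i(y,b_{-i})$. A profile $b$ is an \emph{$\eta$-equilibrium} if $p(b)>0$ and $U_i(b)-u_i(b)\le\eta B_i$ for all $i$. For $\alpha\ge1$, it is an \emph{$(\eta,\alpha)$-equilibrium} if in addition $U_i(b)\le\alpha u_i(b)$ for all $i$.
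\end{definition}

The parameter $\eta$ is the quantity ``Err./Budget'' of~\cite{GWS}. The parameter $\alpha$ matters for agents whose valuations are close to the price, because their utilities are far smaller than their budgets. Since $U_i\ge0$, the second condition implies $u_i\ge0$.

We start with a baseline, which is a variant of~\cite[Proposition 7]{GWS}.

\begin{proposition}\label{prop:mono}
For any $K$, an agent's share is nondecreasing in her report. Hence she gains at most $B_i$ by lowering her report, and the profile $B=(B_1,\ldots,B_n)$ is a $1$-equilibrium whenever $p(B)>0$.
\end{proposition}

\begin{proof}
Let $y<y'$ be reports of agent $i$, with outcomes $(c,p)$ and $(c',p')$. We may assume $c_i>0$. If $c_i'>y$, then $(y/c'_i)c'$ is feasible at $y$. So $p\ge yp'/c_i'$, and $c_i/p\le y/p\le c_i'/p'$. If $c_i'\le y$, then $c'$ itself is feasible at $y$. The price, the winner number and the winners are then the same at both reports, so $c=c'$.

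Thus lowering the report can gain the agent at most her spending.
\end{proof}

\section{The Price Function}\label{sec:price}

In this section there are $k$ agents and $K=\{k\}$. We write $b_{(1)}\ge\cdots\ge b_{(k)}$ for the sorted reports, and
\[
\varphi=L-(\lceil L\rceil-1)\in(0,1].
\]
Let $N(\ell)$ be the number of reports strictly above $\ell$. The truncation at level $C$ has total $\int_0^CN$, and the left side of~\eqref{eq:feasible} equals
\[
H(C)=\int_0^C N(\ell)\,(N(\ell)-L)\,d\ell .
\]
This is a form of Dorfman's formula for the Gini index~\cite{Dorfman}. For integers $1\le q<L$, define
\[
\Lambda_q(b)=\frac1{L-q}\sum_{j>q}(2j-1-q)\,b_{(j)}.
\]

\begin{proposition}\label{prop:price}
If exactly $q\ge1$ agents are capped, at level $C$, then $H(C)=0$, $q<L$, $p\le LC$ and $p=\Lambda_q(b)$. For every profile,
\[
p(b)=\min\Big\{\sum_ib_i,\ \min_{1\le q<L}\Lambda_q(b)\Big\}.
\]
The price is continuous, nondecreasing and concave in $b$, and the spendings are continuous in $b$.
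\end{proposition}

\begin{proof}
If $q\ge1$ agents are capped, then $C$ is the largest level with $H\ge0$, and $N(C)=q$. So $H(C)=0$ and $q<L$. By Cauchy--Schwarz, $p^2\le C\int_0^CN^2=CLp$.

For any feasible $c$ and any $1\le q<L$,
\[
(L-q)\sum_jc_j\le\sum_j(2j-1-q)\,c_{(j)}\le\sum_{j>q}(2j-1-q)\,b_{(j)}.
\]
The second step holds because the first $q$ coefficients increase and sum to zero, while the $c_{(j)}$ are nonincreasing. Both steps are equalities when $c$ is the outcome and $q$ agents are capped. If nobody is capped, then $p=\sum_ib_i$. This proves the formula.

By the rearrangement inequality, $\Lambda_q$ is the minimum, over all orderings of the agents, of a linear function with nonnegative coefficients. This gives the stated properties of $p$. The spendings are continuous because a limit of truncations is a truncation, and a truncation is determined by its total.
\end{proof}

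Next we fix $b_{-i}$ and write $p(y)$, $a(y)$ and $u(y)$ for the price, and for agent $i$'s share and utility, when she reports $y\ge0$.

\begin{proposition}\label{prop:own}
There is an $M_i\in[0,\infty]$ with the following properties.
\begin{itemize}
\item[(a)] Agent $i$ spends $\min\{y,M_i\}$, and the outcome is the same for all $y\ge M_i$.
\item[(b)] If $y\ge M_i$ and $p(y)>0$, then she has the largest spending and $a(y)\ge1/L$.
\item[(c)] Let $m$ be the number of reports above $y$. At all but finitely many $y\in(0,M_i)$, the slope of $p$ is $1$ if nobody is capped, and $(2m+1-q)/(L-q)$ if $q\ge1$ agents are capped. The slope lies between $\min\{1,(m+1)/L\}$ and $2k/\varphi$.
\end{itemize}
\end{proposition}

\begin{proof}
If agent $i$ is never capped, set $M_i=\infty$. Otherwise, suppose she is capped at level $C$ for some report. Every report $y\ge C$ gives the same $N$ on $[0,C)$ and keeps $N<L$ on $[C,\infty)$, so it gives the same outcome. She cannot be capped at a lower level for a smaller report, since that outcome would also persist for all larger reports. So (a) holds with $M_i=C$, and (b) follows from $p\le LC$.

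For (c), $p$ is bounded above by the expression in Proposition~\ref{prop:price} that equals it at $y$. The two have the same slope at $y$ if both are differentiable there. Agent $i$ has rank $m+1$, and $q\le m<k$, which gives the formula and the bounds.
\end{proof}

When $\lceil L\rceil-1$ agents are capped, the slope in (c) is at least $L$. So the derivative bound $(g+3)/(1-g)$ in~\cite[Proposition 8]{GWS} does not hold in general, and we do not use it. Our two quantitative lower bounds exploit the drop in slope that occurs when rich agents stop being capped.

\section{Markets without Approximate Equilibrium}

Let $K$ be arbitrary and let $k=\min K$. Our markets have $k$ agents with positive budgets, and the other $n-k$ agents have budget zero. Counting additional zeros only raises the Gini index. So the outcome is that of the mechanism with $K=\{k\}$ on the first $k$ agents, and Section~\ref{sec:price} applies.

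Most agents will serve only to shape the price function. Given a set $S$ of agents, the \emph{reduced game} is played by the agents outside $S$, while those in $S$ report their budgets. The next proposition shows that it suffices to study this game. This needs a proof, because a capped agent is indifferent among many reports.

\begin{proposition}\label{prop:reduce}
Let $S$ consist of at least $L+1$ agents with positive budgets, and let $\eta\le1$. Suppose that in the reduced game no agent outside $S$ ever has a share above $1/L$. If the reduced game has no $\eta$-equilibrium, then neither does the full game when the agents in $S$ have a sufficiently large common valuation $V$. The same holds for $(\eta,\alpha)$-equilibria.
\end{proposition}

\begin{proof}
Suppose that such equilibria $b^V$ exist along a sequence $V\to\infty$. We may assume $b^V\to b$. For $i\in S$, the equilibrium condition gives
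\begin{equation}\label{eq:flat}
0\le a_i(B_i,b^V_{-i})-a_i(b^V)\le2B_i/V .
\end{equation}

We first show that the reports in $S$ stay away from zero. By Proposition~\ref{prop:own}, $a_i(B_i,b^V_{-i})\ge\min\{B_i/\sum_jB_j,\,1/L\}$. So there is a $\theta\in(0,1)$ such that all shares in $S$ are at least $\theta$ for large $V$. Write $p=p(b^V)$. Equal spending by at least $L$ agents satisfies~\eqref{eq:feasible}, so $p(0,b^V_{-i})\ge\theta p$ for each $i\in S$.

Let $i$ have the smallest spending $c$ in $S$. Her share is at most $1/(L+1)$, so she is not capped. Suppose that $c\le B_i/2$, and let her report $B_i$. If she becomes capped, her share is at least $1/L$. Otherwise, concavity bounds the new price by
\[
\theta p+(1-\theta)pB_i/c\le(1-\theta/2)\,pB_i/c,
\]
so her share grows by a factor of at least $1/(1-\theta/2)$. Both cases contradict~\eqref{eq:flat} for large $V$. Hence every report in $S$ is at least $\min_{j\in S}B_j/2$.

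The price is therefore positive at $b$ and after every unilateral deviation from $b$. By continuity, the agents outside $S$ satisfy the equilibrium conditions at $b$, and $a_i(B_i,b_{-i})=a_i(b)$ for $i\in S$. The ratio $y/p(y)$ is strictly increasing, because $p$ is concave and $p(0)>0$. So each $i\in S$ has $b_i=B_i$ or $b_i\ge M_i$.

Let $\hat b$ be obtained from $b$ by raising all reports in $S$ to the budgets. We claim that the outcome does not change. Suppose that some report is raised, and let $C$ be the largest spending at $b$. Every agent whose report is raised spends $C$, and $H(C)=0$, by Propositions~\ref{prop:price} and~\ref{prop:own}. So $N$ does not change on $[0,C)$. Since $N(0)>L$ and $H(C)=0$, we have $N<L$ just below $C$. Hence $N<L$ on $[C,\infty)$ for $\hat b$ as well, and $\hat b$ is truncated at $C$.

Finally, let $j\notin S$ deviate to $y$. The price against $b_{-j}$ is at most the price against $\hat b_{-j}$. Her share against $b_{-j}$ is at least $\min\{y/p(y,b_{-j}),1/L\}$, which is at least her share against $\hat b_{-j}$. So $U_j(\hat b)\le U_j(b)$, while $u_j(\hat b)=u_j(b)$. Thus $\hat b$ is an equilibrium of the reduced game with the same parameters, a contradiction.
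\end{proof}

\begin{center}
\fbox{\parbox{0.95\textwidth}{\textbf{Informal description of the markets:} Money from small investors lets the mechanism accept more from the rich. So the price rises steeply with the small reports until the rich run out of money, and after that it is almost flat. One small investor must choose between buying little at a low price and buying more at the top price. She prefers the top price when her low-valuation rivals are present, but that price drives them out. Once they have left she prefers the low price, which brings them back.}}
\end{center}

\begin{theorem}\label{thm:budget}
Let $k=\min K$ satisfy $(1-g)k\ge100$ and $gk\ge3$. There is a market with no $\frac1{20}$-equilibrium.
\end{theorem}

\begin{proof}
Let $q=\lceil L\rceil-1$, $\lambda=(q+1)/\varphi$, $\mu=(q+3)/\varphi$ and $\delta=10^{-4}$. Then $\lambda\ge L\ge100$ and $\mu\ge102$. The market consists of:
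\begin{itemize}
\item $q$ \emph{rich} agents, each with budget $(1-1/\lambda)/q$, which is at least $1/\lambda$;
\item a \emph{leader} with budget $1/\lambda$ and valuation $1/\delta$;
\item a \emph{rival} with budget $\delta/\mu$ and valuation $3/4$;
\item $k-q-2\ge2$ \emph{anchors} with positive budgets that sum to $\delta^2\varphi/(2k)$.
\end{itemize}
Let $S$ contain the rich agents and the anchors, so $|S|\ge L+1$. We work in the reduced game. The rich have the highest reports, and at most $q$ agents can be capped. So either nobody is capped or exactly the rich are.

Write the leader's report as $y/\lambda$ and the rival's as $\zeta\delta/\mu$, with $y,\zeta\in[0,1]$. Let $\sigma$ be the total report of the rival and the anchors. Let $\delta z$ be their contribution to $\Lambda_q$ when they are sorted into ranks $q+2,\ldots,k$. The coefficients of these ranks lie in $[\mu,2k/\varphi]$. So $z>0$ does not depend on $y$, and $\sigma\le\delta z/\mu$. By rearrangement, $\zeta\le z\le\zeta+\delta$. The price is
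\[
p=\min\{\Lambda_q,\ 1-(1-y)/\lambda+\sigma\},\qquad\text{where } y\le\Lambda_q\le y+\delta z .
\]
If the leader has rank $q+1$, then $\Lambda_q=y+\delta z$. Otherwise $\Lambda_q\ge2y$. Since $p\ge\max\{y,\zeta\delta\}$, both players always have shares at most $1/L$. By Proposition~\ref{prop:reduce}, it suffices to rule out a $\frac1{20}$-equilibrium of the reduced game.

Suppose there is one. The leader's utility divided by her budget is $1/\delta-D$, where
\[
D=\frac{1-y/p}{\delta}+y .
\]
The choice $y=1$ gives $D\le1+\sigma/\delta<1.01$. If $z\le1$, the choice $y=\sqrt z$ gives $D\le z/y+y=2\sqrt z$. So in equilibrium, whatever the value of $z$,
\begin{equation}\label{eq:D}
D\le\min\{1.06,\ 2\sqrt z+0.05\}.
\end{equation}

First suppose that $p=1-(1-y)/\lambda+\sigma$. Then $p\ge0.99$. By leaving, the rival gains at least $\zeta(1-0.75/0.99)$ times her budget. So $\zeta<0.207$ and $z<0.21$, and~\eqref{eq:D} gives $D<0.97$. But $D\ge y\ge p-\delta z>0.98$, a contradiction.

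So $p=\Lambda_q$. By~\eqref{eq:D} we have $y/p>1/2$, hence $p=y+\delta z$ and $D=z/p+p-\delta z$. Therefore
\begin{equation}\label{eq:D2}
z/p+p\le\min\{1.061,\ 2\sqrt z+0.051\}.
\end{equation}
If $p\ge0.7$, the second bound gives $\sqrt{z/p}\ge\sqrt p-\sqrt{0.051}>0.61$. Then $z/p+p>1.07$, which contradicts the first bound.

If $p<0.7$, let $h=0.75-p>0.05$, and let the rival report her whole budget. The price rises by at most $2\delta$. By~\eqref{eq:D2}, $\zeta/p\le1.061-p$. So her gain divided by her budget is at least
\[
\frac{h-2\delta}{p+2\delta}-\frac{\zeta h}{p}\ \ge\ h\left(\frac{0.996}{p+2\delta}+p-1.061\right).
\]
The expression in parentheses decreases on $(0,0.7]$ and exceeds $1$ at $0.7$. So she gains more than $1/20$ of her budget, a contradiction.
\end{proof}

For the cap $g=0.6$ used in the experiments of~\cite{GWS}, the theorem applies whenever $\min K\ge250$. The conclusion is unchanged if we multiply all budgets and valuations by the same number. So for any fixed transaction fee, there is a market in which every successful sale leaves some agent with a deviation worth more than the fee.

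The second market has many rivals and two classes of rich agents. Its price function has three slopes, of orders $k$, $\sqrt k$ and $1$. The middle slope gives each rival an outside option, which stops her from settling for a very small purchase.

\begin{theorem}\label{thm:lower}
For every $g$ and all sufficiently large $k=\min K$, there is a market with no $(1,\sqrt{gk}/60)$-equilibrium.
\end{theorem}

\begin{proof}
We use the following parameters, with $k$ large enough that $A>1$ and $q_1\ge1$:
\begin{gather*}
A=\sqrt{gk}/55,\qquad X=41A^{3/2},\qquad Z=50A^2,\qquad r=\lfloor gk/2\rfloor-1,\\
q_0=\lceil L\rceil-2,\qquad d_0=L-q_0\in(1,2],\qquad \rho=d_0/k,\\
q_1=q_0-\lceil d_0(A-1)\rceil,\qquad d_1=L-q_1,\qquad Y=d_1/d_0\in[A,2A].
\end{gather*}
Let $\delta>0$ be small. The market consists of:
\begin{itemize}
\item $q_1$ rich agents with budget $R+\delta/q_1$ and $q_0-q_1$ rich agents with budget $R$, where $R>1$ is set below;
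\item one leader and $r$ rivals, each with budget $\delta\rho Z<1$;
\item $k-q_0-r-1\ge gk/2$ anchors with budget $1$.
\end{itemize}
Let $S$ contain the rich agents and the anchors, so $|S|\ge L+1$.

We first compute the price in the reduced game. Write the players' reports as $\delta\rho x_i$, with $x_i\in[0,Z]$. The players occupy the last $r+1$ ranks, where $2j-1-L\in[k,2k]$. Hence
\[
\sum_{j>q_0}(2j-1-L)\,b_{(j)}=T+\delta d_0\,t(x),
\]
where the constant $T$ comes from the anchors, and $t(x)$ is a rank-weighted sum of the $x_i$ with weights in $[1,2]$. Raising one $x_i$ by $\Delta$ raises $t$ by between $\Delta$ and $2\Delta$.

For large $k$ we have $T\ge(L-3)gk/2>q_0d_0$. Set $R=(T+\delta d_0X)/(q_0d_0)$. Then
\[
H(C)=\begin{cases}
T+\delta d_0t-q_0d_0C,&1\le C\le R,\\
\delta d_0(t-X)-q_1d_1(C-R),&R\le C\le R+\delta/q_1.
\end{cases}
\]
As $H(1)>0$, only rich agents can be capped. Solving for the level gives $p=p_0+\delta\pi(x)$, where $p_0>0$ does not depend on $x$ or $\delta$, and
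\[
\pi(x)=\min\Big\{t,\ X+\frac{t-X}{Y},\ X+1\Big\}+\rho\sum_ix_i .
\]

Give player $i$ the valuation $p_0+\delta\nu_i$, where $\nu_i=X+3$ for the leader and $\nu_i=X+1$ for the rivals. Her utility is $\delta^2\rho\,w_i/p$, where
\[
w_i=x_i\,(\nu_i-\pi(x)).
\]
We call $w_i$ her payoff. Choose $\delta$ so small that the players' shares are always at most $1/L$ and that $p\le\frac{60}{55}p_0$ always holds. In a $(1,\sqrt{gk}/60)$-equilibrium of the reduced game, every $w_i$ is nonnegative and no deviation has payoff above $Aw_i$. By Proposition~\ref{prop:reduce}, it suffices to show that this is impossible.

Every deviation below leads to a profile with $\sum_ix_i\le X+Y+Z\le93A^2$, and hence with $\rho\sum_ix_i<1/4$. Every deviation is also within the budget, because $X+Y\le Z$.

\emph{Case 1: $t\ge X+Y$.} Here $\pi>X+1$, so all rivals report zero, and the leader's payoff is at most $2Z=100A^2$. By choosing $X/4$, she makes $\pi\le X/2+1/4\le3X/4$. Her payoff becomes at least $X^2/16>100A^3$, a contradiction.

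\emph{Case 2: $X\le t<X+Y$.} Let $s$ be the leader's choice. Her payoff is at most $3s$. Choosing $Z$ keeps $\pi\le X+2$ and pays at least $Z$. So $s\ge Z/(3A)>16A$. Choosing $s/2$ makes $\pi\le X+Y-s/2+1/4$, and so pays at least $(s/2)(s/2-2A)>3As$. This is a contradiction.

\emph{Case 3: $t<X$.} Let $E=X-t$. Some rival has chosen $s\le X/r$, and her payoff is at most $s(E+1)$. Adding $E/4$ to her choice keeps $\pi\le X-E/2+1/4$ and pays at least $E^2/8$. Adding $Y/4$ keeps $\pi\le X+3/4$ and pays at least $Y/16\ge A/16$. Hence
\[
As(E+1)\ge\max\{E^2/8,\ A/16\}\ge(E+1)\sqrt A/32 .
\]
The last step uses the geometric mean of the two terms if $E\ge1$, and the second term if $E<1$. So $s\ge1/(32\sqrt A)$, and
\[
r\le32\sqrt A\,X=1312A^2<0.44\,gk .
\]
This contradicts the choice of $r$ for large $k$.
\end{proof}

\section{A Matching Existence Theorem}

In this section $K=\{n\}$ and $k=n$. Let
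\[
\kappa=\frac1{1-g}=\frac kL,\qquad\alpha=64\kappa^3\sqrt{k/\varphi}.
\]
An agent's utility can have several peaks. We show that a valley between two peaks is at most a factor $\alpha$ deep. The slope bounds alone would only give a factor of order $k$, since the slopes range from order $1/k$ to order $k$. The improvement comes from showing that a steep slope also limits the share the agent can reach.

\begin{proposition}\label{prop:valley}
Fix $b_{-i}$. If $0\le y_1<y_2<y_3$ and $u(y_2)>0$, then $\min\{u(y_1),u(y_3)\}\le\alpha\,u(y_2)$.
\end{proposition}

\begin{proof}
Suppose that both utilities exceed $\alpha u(y_2)$. Then $y_2<M_i$, and we may assume $y_3\le M_i$. Write $p_j=p(y_j)$, so that $p_1\le p_2\le p_3<v_i$. Since $a(y_1)\le a(y_2)$, we have $v_i-p_1>\alpha(v_i-p_2)$. Also $u(y_3)\le(y_3/y_2)\,u(y_2)$. Therefore
\begin{equation}\label{eq:valley}
p_2-p_1>(\alpha-1)(p_3-p_2),\qquad y_3>\alpha y_2,\qquad p_3<2p_2 .
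\end{equation}

All slopes on $(0,M_i)$ are at least $1/k$. If the slopes on $(y_1,y_2)$ were all at most $4\kappa$, then~\eqref{eq:valley} would give $4\kappa y_2>(\alpha-1)^2y_2/k$, which is false. So the slope in Proposition~\ref{prop:own}(c) exceeds $4\kappa$ at some $y_0\in(y_1,y_2)$. At that report, $q>L/2$ agents are capped. Their level $C_0$ satisfies $y_0\le C_0\le p(y_0)/q\le2p_3/L$.

We claim that
\begin{equation}\label{eq:reach}
y_3\le8\kappa p_3/L .
\end{equation}
This is clear if $y_3\le C_0$. Otherwise, let $N$ and $H$ refer to the report $y_3$. Moving from $y_0$ to $y_3$ raises the integrand of $H$ by at most $2k$, so $H(C_0)\le2kC_0$. On $[C_0,y_3)$ we have $1\le N\le q+1<L+1$, so
\[
N(N-L)=(N-1)(N+1-L)-(L-1)\le2N-L .
\]
Beyond $y_3$ we have $N\le q<L$, so $H$ does not increase there. The outcome is a feasible truncation at a level of at least $y_3$. Hence
\[
0\le H(y_3)\le2kC_0+2p_3-L(y_3-C_0).
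\]
This gives $y_3\le(1+2\kappa)C_0+2p_3/L\le8\kappa p_3/L$, as claimed.

Let $y^*=y_3/(32\kappa^3)$. By~\eqref{eq:valley} and~\eqref{eq:reach}, $2y_2\le y^*\le Lp_2/(2k^2)$. Consider a report $y\in(y_2,y^*)$, with $m$ reports above it and truncation level $C$. Feasibility at this report gives
\[
Lp(y)\le\int_0^CN^2\le k^2y+m\,p(y).
\]
So $m\ge L/2$, and the slope on $(y_2,y^*)$ is at least $1/2$. It follows that
\[
p_3-p_2\ge y^*/4>\alpha y_2/(128\kappa^3).
\]
On the other hand, $p_2-p_1\le2ky_2/\varphi$. Now~\eqref{eq:valley} gives $\alpha(\alpha-1)<256\kappa^3k/\varphi$, contrary to the choice of $\alpha$.
\end{proof}

So an agent never has a large improvement in both directions. This is enough for a fixed point argument of the kind used for games without ordered preferences~\cite{SS}.

\begin{theorem}\label{thm:upper}
Let $K=\{n\}$. Every market with $p(B)>0$ has a $(1,\alpha)$-equilibrium, where $\alpha=64(1-g)^{-3}\sqrt{n/\varphi}$. If $g$ is rational with denominator $d$, then $\alpha\le64(1-g)^{-3}\sqrt{dn}$.
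\end{theorem}

\begin{proof}
In the box $Q=\prod_i[0,B_i]$, define
\begin{align*}
O_i^-&=\{b:\ p(b)>0,\ \ u_i(y,b_{-i})>\alpha u_i(b)\text{ for some }y\in[0,b_i)\},\\
O_i^+&=\{b:\ 0<p(b)<v_i,\ \ u_i(y,b_{-i})>\min\{\alpha u_i(b),\,u_i(b)+B_i\}\text{ for some }y\in(b_i,B_i]\}.
\end{align*}
Both sets are open in $Q$. If $u_i(b)\ge0$, the deviation has positive utility and hence positive price, so both sides of the inequality are continuous. If $u_i(b)<0$, then $y=0$ shows that a neighborhood of $b$ lies in $O_i^-$.

On $O_i^-$ we have $p(b)>v_i/2$. Otherwise, by Proposition~\ref{prop:mono}, every lower report would give at most $a_i(b)v_i\le2u_i(b)$.

Suppose that $b\in O_i^-\cap O_i^+$. Then $u_i(b)>0$, and every higher report gives at most $B_i(v_i/p(b)-1)<B_i$. So the upward deviation must give more than $\alpha u_i(b)$, which contradicts Proposition~\ref{prop:valley}. Hence the two sets are disjoint.

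Let $\underline p=\min\{p(B),\min_iv_i/2\}>0$, and define
\[
f_i(b)=\operatorname{dist}(b,Q\setminus O_i^+)-\operatorname{dist}(b,Q\setminus O_i^-)+\max\{\underline p-p(b),0\}.
\]
Both complements contain the zero profile, so $f$ is well defined and continuous. By Brouwer's theorem, some $b\in Q$ is the projection of $b+f(b)$ onto $Q$.

If $p(b)<\underline p$, then every $f_i(b)$ is positive. This forces $b=B$, a contradiction. So $p(b)\ge\underline p$. If $b\in O_i^+$, then $f_i(b)>0$ and $b_i<B_i$, which is impossible at a fixed point. In the same way, $b\notin O_i^-$.

Since $b\notin O_i^-$, we have $u_i(b)\ge0$, and lower reports give at most $\alpha u_i(b)$. They gain at most $B_i$ by Proposition~\ref{prop:mono}. If $p(b)\ge v_i$, higher reports give at most zero. If $p(b)<v_i$, they satisfy both bounds because $b\notin O_i^+$. So $b$ is a $(1,\alpha)$-equilibrium.

Finally, if $g$ has denominator $d$, then $\varphi$ is a positive multiple of $1/d$.
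\end{proof}

For $K=\{n\}$ and fixed rational $g$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the best factor for which a $(1,\alpha)$-equilibrium can be guaranteed is $\Theta(\sqrt n)$. For other sets $K$ we have only the lower bound, and we do not know whether it is tight.

\section{Reports above the Budget}\label{sec:over}

We now allow every nonnegative report, and give utility $-\infty$ to an agent who spends more than her budget. A capped agent can then exaggerate at no cost to herself, and so change the deviations available to the others. The proofs of Theorems~\ref{thm:budget} and~\ref{thm:lower} do not cover such reports. Exact equilibrium still fails, in a market of two whales and a crowd of identical small investors. The profitable deviation is the order inflation studied in~\cite{CT,Liu}, here limited by a budget.

\begin{theorem}\label{thm:over}
Let $K=\{n\}$ and allow all nonnegative reports. For every $g$ and all sufficiently large $n$, there is a market that has no pure Nash equilibrium with positive price.
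\end{theorem}

\begin{proof}
Let $s=1-g$, and choose $\beta\in(0,g/2)$ with $s+\beta>1/2$. For $s+\beta<\bar p<\tau<1$, put
\[
v_1=\frac{\tau^2}{s+\beta},\qquad\bar y=\frac{\bar p^2}{v_1}-s<\beta,\qquad v_2=\frac{\bar p^2}{\bar p-\bar y}.
\]
We choose $\bar p$ and $\tau$ so that $\bar y>0$ and
\begin{equation}\label{eq:jump}
\beta(v_2-1)>\bar y\,(v_2/\bar p-1).
\end{equation}
To see that this is possible, note that~\eqref{eq:jump} is equivalent to $\bar y(\beta-\bar y)>\beta\bar p(1-\bar p)$. At $\tau=1$ this reads $\bar y(1+\bar p)(s+\beta)>\beta\bar p$. It holds for $\bar p$ near $1$, since then $\bar y$ is near $\beta$, and $2(s+\beta)>1$. By continuity it also holds for $\tau$ slightly below $1$.

Whale $1$ has valuation $v_1$ and budget $1$. Whale $2$ has valuation $v_2$ and budget $\beta$. The crowd consists of $n-2\ge L+1$ agents with budget $s/(n-2)$ and a large valuation $V$, chosen after $n$. Suppose there is an equilibrium with price $p>0$. Nobody overspends, so $p<2$.

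We first show that the crowd reports its budgets. If a crowd member deviates to her budget, the price stays bounded independently of $V$, by Proposition~\ref{prop:own}(c). As in the proof of Proposition~\ref{prop:reduce}, there is then a $\theta>0$ such that, for large $V$, every crowd member $i$ has $a_i\ge\theta$ and $p(0,b_{-i})\ge\theta p$. The member who spends least has a share below $1/L$, so $b_i<M_i$. By concavity, the right derivative of her share is at least $p(0,b_{-i})/p^2\ge\theta/2$. If $V>2/\theta$, she gains by raising her report unless she already spends her budget. So all crowd members spend their budgets. Their shares are then equal and below $1/L$, so none is capped and all report truthfully.

Fix these reports. The crowd is never capped, because fewer than $L$ agents can be. If the whales spend $x$ and $y$, the Gini index is $1-s/(s+x+y)+O(1/n)$, uniformly in $x$ and $y$. For large $n$ this has three consequences:
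\begin{itemize}
\item nobody is capped if the reports sum to at most $(1+\tau)/2$;
\item the price is at most $1+o(1)$, and it is at least $1-o(1)$ if somebody is capped;
\item if whale $2$ is capped, she spends at least $g/2-o(1)>\beta$.
\end{itemize}

So whale $2$ reports and spends some $y\le\beta$, and she stays uncapped whatever whale $1$ does. The utility of whale $1$ from spending $x$ is $x(v_1/(s+x+y)-1)$. It has a unique maximum at $s+x+y=\sqrt{v_1(s+y)}\le\tau$. This $x$ lies in $(0,1)$, and she can obtain it. Hence in equilibrium $p^2=v_1(s+y)$, and nobody is capped, even after a small change in $y$.

The marginal utility of whale $2$ at the equilibrium is therefore
\[
\frac{v_2(p-y)}{p^2}-1=v_2\Big(\frac1p+\frac s{p^2}-\frac1{v_1}\Big)-1 .
\]
It is positive if $y<\bar y$ and negative if $y>\bar y$. So $y=\bar y$ and $p=\bar p$. But by reporting $\beta$ she obtains at least $\beta(v_2-1)-o(1)$, which is an improvement by~\eqref{eq:jump}.
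\end{proof}

\end{document}
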